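# Comparison-based Search without Features at Almost-Linear Total Cost

Claude

*Autonomous unpublished manuscript*

## Abstract

A sequence of users search a collection of $n$ objects by saying which of two displayed objects is closer to their target. The objects have features in $\mathbb R^d$, but the system never sees them and can learn only from the searches themselves. Experiments suggest that such a *blind* system can become as efficient as one that knows the features. We prove a worst-case form of this statement, for every point set of polynomial aspect ratio and every sequence of targets. For each fixed $\gamma>0$, a polynomial-time blind algorithm serves $T$ noiseless searches with $O(Td\log n)+n^{1+\gamma}\mathrm{poly}(d)$ queries. The first term matches the best published guarantee for known features, and an additive $\Omega(nd)$ is unavoidable. We also prove an almost-linear bound on the total cost under probit noise.

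## 1. Introduction

People can often recognize an object that they cannot describe. In comparison-based search, the system shows two objects, the user picks the one closer to her target, and this continues until the target appears. If the objects are known points of $\mathbb R^d$, then $O(d\log n)$ noiseless queries suffice (Conroy et al., 2026).

Chumbalov, Maystre and Grossglauser (2020) study the *blind* setting, in which the points are hidden. Their Learn2Search framework alternates between searching and fitting an embedding to past answers. In experiments it eventually matches search with the true features, but their theorems cover only known features. This leaves open a basic question: *how many queries does it cost, in total, not to know the features?*

Memorizing each target separately costs order $n$ queries per new target, hence order $n^2$ overall. To do better, the system must quickly find objects that nobody has searched for before. Yet it cannot choose the targets, it learns each target only as the user leaves, and the answers reveal no numerical distances.

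We make three contributions, stated here for polynomial aspect ratio.

1. We give a polynomial-time algorithm, ListSearch, that serves any $T$ searches with $(n+T)\,2^{O(\sqrt{\log n\,\log(d\log n)})}$ queries. This is $(n+T)n^{o(1)}$ whenever $d=n^{o(1)}$. Targets may be chosen by an adaptive adversary, and the result extends to probit noise (Theorem 2).
2. For noiseless answers, we reduce the cost per search to $O(d\log n)$, at a one-time cost of $n^{1+\gamma}\mathrm{poly}(d)$ (Theorem 3).
3. We show that a one-time cost of $\Omega(nd)$ is necessary (Theorem 4).

To our knowledge, no subquadratic bound on the total cost of $n$ blind searches was known for general point sets.

Section 2 reviews related work, and Section 3 sets up the model. Section 4 shows how past rankings locate a new target approximately. Section 5 presents ListSearch, and Section 6 compares blind with non-blind search. Complete proofs are in the supplementary material.

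## 2. Related Work

**Comparison-Based Search.** The closest earlier guarantee is due to Karbasi et al. (2015). Their algorithm also learns while users search, but its guarantee is asymptotic, assumes a fixed target distribution, and depends on a doubling constant.

Goyal et al. (2008), Tschopp and Diggavi (2009) and Haghiri et al. (2017) also work without features. They use a training phase in which the algorithm may pick *any* object as the reference of a comparison. Their bounds depend on disorder or expansion constants, which can be of order $n$ even on a line.

For a given embedding, Chumbalov et al. (2024) prove exponential convergence under a scale-free oracle. Conroy et al. (2026) show that every Euclidean point set has a balanced bisector. We use their theorem in Section 6.

**Triplet Embedding.** Jain et al. (2016) bound the error of an embedding learned from randomly sampled triplets. Landmark methods (Ghosh et al., 2019; Anderton and Aslam, 2019) position objects relative to a few references, using triplets chosen by the algorithm. Our past targets resemble landmarks, but an adversary supplies them, and we never recover an embedding.

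**Techniques.** We borrow four ideas.

- Sorting produces near-ties from which other values can be inferred linearly (Kane et al., 2017).
- A determinant potential bounds the number of new directions, as in linear bandits (Abbasi-Yadkori et al., 2011).
- Groups of similar size are merged by the logarithmic method (Bentley and Saxe, 1980).
- Noisy answers are reduced to the imprecise comparisons of Ajtai et al. (2009).

## 3. Preliminaries

There are $n\ge2$ objects with fixed hidden features $x_1,\dots,x_n\in\mathbb R^d$, where $d\le n$. We scale so that
$$1\le\|x_i-x_j\|\le\Delta\qquad(i\ne j).$$
The algorithm knows $n$, $d$, the aspect ratio bound $\Delta$, and the noise level.

Each search has a target $t\in[n]$, which may depend on everything that happened earlier. The algorithm asks queries $(i,j)$. The search ends, revealing $t$, as soon as $t\in\{i,j\}$. For convenience we allow $i=j$, which *shows* a single object.

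A *noiseless* user names the closer object, breaking ties by the smaller index. In the *probit model* of Chumbalov et al. (2020), answers are independent and
$$\Pr[\text{answer }i]=\Phi\!\left(\frac{\|x_t-x_j\|^2-\|x_t-x_i\|^2}{2\sigma\|x_i-x_j\|}\right).$$

**Parameters.** Put
$$L=\lceil\log_2(2n\Delta)\rceil,\qquad \Gamma=2^{\sqrt{L\log_2(dL)}}.$$
By the AM–GM inequality, for all $C,\gamma>0$,
$$\Gamma^C\le(4n\Delta)^\gamma(dL)^{C^2/(4\gamma)}.\tag{1}$$
Let $K$ be the least power of two that is at least $\max\{K_0,\Gamma^4\}$, where $K_0$ is a large absolute constant. Set
$$U=256\,d\log_2K,\qquad\eta=K^{-63}.$$
Since $\log_2(dL)\le2L$, we have $K\ge(dL)^2$ and $\log K=O(L)$. For large $K_0$, both $U+1$ and $L$ are at most $K/4$.

**Reliable Comparisons.** A comparison is *reliable* if its outcome is correct or $x_t$ lies within $\xi=\eta/(2L)$ of the bisecting hyperplane. A noiseless query is reliable. In the probit model, we decide the $i$-th comparison of the whole run by a majority of $O((1+\sigma^2/\xi^2)\log(ni))$ queries.

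## 4. Search with Past Rankings

Fix a set $S$ of diameter at most $R$, where $R\ge1$. Only the analysis uses $R$. For $t,z\in S$, write
$$f_t(z)=\|x_t-x_z\|^2/R^2\in[0,1].$$

**Lemma 1.** *Suppose $t\in S$ and a subset of $S$ is merge-sorted with reliable comparisons. If $y$ precedes $z$ in the output, then $f_t(y)\le f_t(z)+\eta$.*

We call a stored output of such a sort a *list*. For a list $\ell$, the subscript $\ell$ refers to the target that produced it.

Place the origin at a point of $S$ and let $u_t=(1,x_t/R)\in\mathbb R^{d+1}$. A target $t\in S$ is *spanned* by a collection $\mathcal Q$ of lists if
$$u_t^\top\Big(\eta^2I+\sum_{\ell\in\mathcal Q}u_\ell u_\ell^\top\Big)^{-1}u_t\le1.$$

**Lemma 2.**

*(a) A sequence of lists in which no list's target is spanned by the preceding lists has length at most $U$.*

*(b) If $t$ is spanned by $\mathcal Q$, then $f_t=c+\sum_{\ell\in\mathcal Q}\lambda_\ell f_\ell+e$ on $S$, where $c$ is a constant, $|\lambda_\ell|\le1$ and $|e|\le3\eta$.*

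As lists arrive, we add a list to the *basis* when its target is not spanned by the current basis. The basis has at most $U$ members. The algorithm does not know which lists they are.

### 4.1. Choosing the Queries

Each list is divided into intervals called *bins*, starting with a single bin. For an object $z$ that occurs in every list, let $\psi(z)\in\{0,1\}^N$ indicate its bin in each list. Here $N$ is the total number of bins. Put $k=K^{62}$ and $\|v\|_{A^{-1}}^2=v^\top A^{-1}v$.

**Algorithm 1: Locate$(W)$.** The input is a nonempty set $W\subseteq S$ of objects that occur in every list.

1. Set $A\leftarrow\eta^2I$.
2. Greedily choose $G\subseteq W$ with $\|\psi(y)-\psi(z)\|_{A^{-1}}>1$ for all distinct $y,z\in G$. Stop when $G$ is maximal or $|G|=k+1$.
3. Merge-sort $G$. If $|G|\le k$, return its first object.
4. Otherwise, for each of the $k$ consecutive pairs $y',y$ in this order, add $vv^\top/k$ to $A$, where $v=\psi(y)-\psi(y')$. Go to step 2.

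### 4.2. Refining the Bins

A bin may contain objects at very different distances, and the list does not reveal this. We therefore split the bins on which an unsuccessful inference relied.

After a search with target $t\in W$, the routine **Refine** may be applied to a call of Locate. Take the final $A$ and $G$ of that call, and let $(y_s',y_s,v_s)$ range over all the pairs and vectors used in step 4. By maximality, some $t^\circ\in G$ has $\|\psi(t)-\psi(t^\circ)\|_{A^{-1}}\le1$. Define
$$\omega=A^{-1}\big(\psi(t)-\psi(t^\circ)\big),\qquad c_s=v_s^\top\omega/k,$$
and the signed measure
$$\mu=\delta_t-\delta_{t^\circ}-\sum_sc_s(\delta_{y_s}-\delta_{y_s'}).$$
Every bin $I$ receives a *charge* of $|\mu|(I)/(4K^{20})$. When a bin with at least two objects has accumulated charge at least 1, it is split into two halves, each with charge zero.

**Theorem 1.** *Let lists be added at arbitrary times between searches. Suppose that whenever Locate is called, there are at most $K^4$ lists and Refine has been applied fewer than $K^{35}$ times.*

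*(i) Each call makes at most $K^{103}$ comparisons, whatever the answers.*

*(ii) Suppose comparisons are reliable. Among the calls to which Refine is applied, at most $K^{32}$ have a target spanned by the current basis and return an object $a$ with $f_t(a)>K^{-10}$.*

*Proof sketch.* The measure $\mu$ almost annihilates every function that is constant on bins. If $t$ is spanned and $f_t(a)$ is large, then $\mu$ must put weight on bins over which the distance function of some basis list varies. Such bins can absorb only limited charge before they shrink to singletons. ∎

## 5. Search with Latent Features

Locate returns an object near the target, but it does not say which other objects are nearby. ListSearch learns this from its failures, and recurses on sets that are either much smaller or much narrower.

### 5.1. Nodes and Their Children

A *node* consists of a nonempty set $S$ and a level $j\ge0$. It is *valid* if $\operatorname{diam}S\le K^j/2$, a property that the algorithm cannot check. The root is $([n],J)$, where $J$ is the least integer with $K^J/2\ge\Delta$.

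A node is *small* if $|S|\le K^{32}$, and *large* otherwise. Small nodes have no children. A large node may be *retired*, after which it is never visited. Large nodes of level 0 are retired from birth. Every other large node stores the following.

**Lists.** There are *locating lists*, which carry bins and are used by Locate, and *cutting lists*. Initially there are none. Each list omits a small *hold-out* subset of $S$. Let $E$ be the union of these hold-outs.

**Marks.** Each cutting list is divided into $K$ consecutive *blocks*, whose sizes differ by at most one. Each block has a counter, initially zero, and is *marked* once the counter exceeds $F=K^{33}$. A *run* is a maximal sequence of consecutive marked blocks.

**Cells.** Let $Y$ be the set of objects that lie in a marked block of every cutting list. Two objects of $Y$ belong to the same *cell* if they share a run in every cutting list. If there is no cutting list, then $Y=S$ is a single cell.

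**Pieces.** Each cell is partitioned into *pieces*. An object entering $Y$ forms a singleton piece, and two pieces of equal size in the same cell are merged. Between additions of cutting lists, cells only merge or gain objects. A new cutting list has no marks, so it empties $Y$ and removes all pieces.

The children of the node are:

- $(I,j)$ for each block $I$;
- $(E,j)$, if $E\ne\emptyset$;
- $(P,j-1)$ for each piece $P$.

A child is created afresh when its set is formed. It is discarded with its subtree when that set is replaced or removed.

### 5.2. Searching and Learning

At a large node, the routine **Route** selects children as follows.

- Select $E$, if it is nonempty.
- Compute $a=\text{Locate}(S\setminus E)$. In each cutting list, select the block containing $a$ and the nearest unmarked block on each side of it, if there is one.
- If $Y\setminus E\ne\emptyset$, compute $a'=\text{Locate}(Y\setminus E)$ and select all pieces of the cell of $a'$.

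**Algorithm 2: ListSearch.** Querying stops as soon as the target appears.

1. Starting at the root, run Route at each visited large node, and visit all selected children that are not retired.
2. Process the visited nodes in increasing order of size, with deeper nodes first among equals.
   - At a small node, show every object.
   - At a large node, draw a uniformly random $H\subseteq S$ of size $\lceil K^{-32}|S|\rceil$. Merge-sort $S\setminus H$, then show every object of $H$.

If the search ends while a large node is being processed in step 2, that node has a *miss*, and only that node is updated. If $t\in H$, the sort was completed and gives a list with hold-out $H$. There are two kinds of miss.

**Crossing: no selected child contains $t$.** Then $t\notin E$. The *relevant call* of Locate is the second if $t\in Y$, and the first otherwise. In some cutting list, an unmarked block lies strictly between $t$ and the object returned by that call. Indeed, if $t\in Y$, then $t$ and $a'$ lie in different runs of some list. If $t\notin Y$, then $t$ lies in an unmarked block that was not selected.

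We increment the counter of one such intervening block and apply Refine to the relevant call. Then, if $t\in H$, we store the new list as a locating list.

**Stall: a selected child contains $t$.** This child is retired, since otherwise it would have been processed first. If $t\in H$, we store the new list as a cutting list.

After the update, the node retires if it has reached $K^{35}$ misses, $K^4$ lists in total, or $U+1$ cutting lists. Otherwise its children are brought up to date. If the root retires, later searches simply show every object.

### 5.3. Total Cost of ListSearch

**Theorem 2.** *There is an absolute constant $C$ such that the following holds for every configuration and every adaptive choice of targets. With probability at least $1-1/n$, simultaneously for all $T$, the first $T$ searches use at most*
$$(n+T)\,\Gamma^C$$
*queries in the noiseless model, and at most*
$$(n+T)\,\Gamma^C(1+\sigma^2)\log(n+T)$$
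*queries in the probit model. Apart from repeating queries, each search takes time polynomial in $n$.*

*Proof sketch.* Retirement limits the work at every node, so it suffices to show that valid nodes never retire. By Theorem 1, a marked block lies between two nearby objects, so its list's distance function barely changes across it. A cell containing a target spanned by the cutting lists therefore has small diameter. Hence every stall exhibits a new direction, and there are at most $U$ new directions to learn. ∎

## 6. Comparison with the Non-Blind Setting

Call a pair of objects *$\beta$-balanced* for a set $V$ if each of the two noiseless answers is given by at least $\beta|V|$ targets in $V$. An object in the pair counts as choosing itself. Conroy et al. (2026, Theorem 3) prove:

> Every finite set $V\subset\mathbb R^d$ with $|V|\ge2$ contains a pair that is $1/(32d)$-balanced for $V$.

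With known features this gives $O(d\log n)$ queries per search. The same rate is achievable without them.

**Theorem 3.** *For every $\gamma\in(0,1)$ there are a constant $C_\gamma$ and a polynomial-time blind algorithm with the following guarantee for noiseless users. For every configuration and every adaptive choice of targets, with probability at least $1-3/n$, simultaneously for all $T$, the first $T$ searches use at most*
$$C_\gamma\,Td\log n+C_\gamma\,d^{C_\gamma}\,n(n\Delta)^\gamma$$
*queries.*

*Proof sketch.* A few random pairs contain a balanced pair for every large subset. We record past targets' answers to these pairs and build balanced decision trees from the records. The trees fail an almost-linear number of times, and ListSearch handles those searches. ∎

The additive term has the best possible exponent of $n$, up to the arbitrarily small $\gamma$.

**Theorem 4.** *Let $2\le d\le n/2$. For every blind algorithm, there is a configuration in $\mathbb R^d$ with aspect ratio at most $n\sqrt{8d}$ on which some $d-1$ noiseless searches take at least $(d-1)n/8$ queries in expectation.*

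*Proof sketch.* Each target is moved into a new dimension, in a way that changes none of the answers given before it is shown. ∎

## 7. Conclusion

For polynomial aspect ratio and $d=n^{o(1)}$, a one-time cost almost linear in $n$ suffices to attain the $O(d\log n)$ guarantee for known features. The system can learn what it needs from users who are only pursuing their own targets.

Our exponents are large, so the algorithms are not practical as stated, and we prove nothing about Learn2Search itself. Theorem 3 concerns noiseless answers and a worst-case benchmark, not the optimum for each configuration. It remains open whether the one-time cost can be reduced to $nd\,\mathrm{polylog}\,n$, and whether the dependence on $\Delta$ can be removed.

## References

- Abbasi-Yadkori, Y., Pál, D., and Szepesvári, C. Improved algorithms for linear stochastic bandits. *NeurIPS*, 2011.
- Ajtai, M., Feldman, V., Hassidim, A., and Nelson, J. Sorting and selection with imprecise comparisons. *ICALP*, 2009.
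- Anderton, J. and Aslam, J. Scaling up ordinal embedding: A landmark approach. *ICML*, 2019.
- Bentley, J. L. and Saxe, J. B. Decomposable searching problems I: Static-to-dynamic transformation. *Journal of Algorithms*, 1980.
- Chumbalov, D., Maystre, L., and Grossglauser, M. Scalable and efficient comparison-based search without features. *ICML*, 2020.
- Chumbalov, D., Klein, L., Maystre, L., and Grossglauser, M. Fast interactive search under a scale-free comparison oracle. *UAI*, 2024.
- Conroy, J., Daneshvaramoli, M., Musco, C., Musco, C., and Spalding-Jamieson, J. Balanced Voronoi partitions, self-approaching sequences, and applications to efficiently navigable graphs. arXiv:2611.32667, 2026.
- Ghosh, N., Chen, Y., and Yue, Y. Landmark ordinal embedding. *NeurIPS*, 2019.
- Goyal, N., Lifshits, Y., and Schütze, H. Disorder inequality: A combinatorial approach to nearest neighbor search. *WSDM*, 2008.
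- Haghiri, S., Ghoshdastidar, D., and von Luxburg, U. Comparison-based nearest neighbor search. *AISTATS*, 2017.
- Jain, L., Jamieson, K., and Nowak, R. Finite sample prediction and recovery bounds for ordinal embedding. *NeurIPS*, 2016.
- Kane, D., Lovett, S., Moran, S., and Zhang, J. Active classification with comparison queries. *FOCS*, 2017.
- Karbasi, A., Ioannidis, S., and Massoulié, L. From small-world networks to comparison-based search. *IEEE Transactions on Information Theory*, 2015.
- Tschopp, D. and Diggavi, S. Approximate nearest neighbor search through comparisons. arXiv:0909.2194, 2009.

# Supplementary Material

## A. Proofs of Lemmas 1 and 2

**Lemma 1.** The quantity $|f_t(y)-f_t(z)|$ equals $2\|x_y-x_z\|/R^2$ times the distance from $x_t$ to the bisector. A reliable comparison can therefore be wrong only if $|f_t(y)-f_t(z)|\le2\xi/R\le\eta/L$.

Call a sequence $e$-sorted if $f_t(y)\le f_t(z)+e$ whenever $y$ precedes $z$. Merge two $e$-sorted sequences, and suppose $y$ is output before an object $z$ of the other sequence. Then $y$ won a comparison against $z$ or against a predecessor of $z$. The result is thus $(e+\eta/L)$-sorted. Merge sort has at most $L$ levels. ∎

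**Lemma 2.** Write $\Sigma=\eta^2I+\sum_\ell u_\ell u_\ell^\top$.

(a) Each unspanned target more than doubles $\det\Sigma$, and $\|u_t\|^2\le2$. A sequence of length $U+1\le K/4$ would give
$$2^{U+1}\le\big(1+2(U+1)\eta^{-2}\big)^{d+1}\le K^{127(d+1)}<K^{256d}=2^U,$$
a contradiction.

(b) Let $g=\Sigma^{-1}u_t$ and $\lambda_\ell=u_\ell^\top g$. Then
$$u_t=\eta^2g+\sum_\ell\lambda_\ell u_\ell,\qquad \eta^2\|g\|^2+\sum_\ell\lambda_\ell^2=u_t^\top\Sigma^{-1}u_t\le1.$$
Hence $|\lambda_\ell|\le1$ and $\|\eta^2g\|\le\eta$. For all $y,z\in S$ we have $f_y(z)=\|x_y\|^2/R^2+u_y^\top w_z$, where $w_z=(\|x_z\|^2/R^2,\,-2x_z/R)$ has norm at most $\sqrt5$. The claim follows with $e(z)=\eta^2g^\top w_z$. ∎

## B. Proof of Theorem 1

**Part (i).** We show by induction over the calls that $N\le K^{39}$. Assume this for the current call, and let $r$ count its executions of step 4.

Each execution adds a positive semidefinite matrix $M$ with $\operatorname{Tr}(A^{-1}M)>1$, so it more than doubles $\det A$. Since $\|v_s\|^2\le2K^4$,
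$$2^r\le(1+2K^4r\eta^{-2})^N.$$
At $r=K^{40}$ the right side is at most $2^{171K^{39}\log_2K}<2^r$. Thus $r<K^{40}$, and the call makes at most $K^{40}(k+1)L\le K^{103}$ comparisons.

If Refine is applied, the definition of $A$ gives
$$\psi(t)-\psi(t^\circ)=A\omega=\eta^2\omega+\sum_sc_sv_s,\qquad \eta^2\|\omega\|^2+k\|c\|_2^2=\omega^\top A\omega\le1.$$
There are $rk$ coefficients $c_s$, so $\|c\|_1\le\sqrt r$. Write $\mu(\varphi)=\sum_z\mu(z)\varphi(z)$, so that $\mu(\psi)=\eta^2\omega$. We obtain
$$\mu(1)=0,\qquad\|\mu\|_1\le2+2\sqrt r\le4K^{20},\qquad\|\mu(\psi)\|_2\le\eta.\tag{2}$$
Each list therefore receives total charge at most 1 per application of Refine, and each split consumes charge at least 1. At any later call every list has at most $K^{35}$ bins, so $N\le K^{39}$. This completes the induction.

**Part (ii).** Consider a refined call whose target is spanned by the current basis $\mathcal Q$. Put $\tau_s=f_t(y_s)-f_t(y_s')$.

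Within one execution of step 4, the $\tau_s$ telescope to at most 1, and each is at least $-\eta$ by Lemma 1. Their absolute values thus sum to at most $1+2k\eta\le2$. As $|\tau_s|\le1$, we get $\|\tau\|_2^2\le2r$, and so
$$\Big|\sum_sc_s\tau_s\Big|\le\sqrt{2r/k}\le2K^{-11}.$$
We have $f_t(t)=0$, and Lemma 1 gives $f_t(a)\le f_t(t^\circ)+\eta$. Therefore
$$f_t(a)\le|\mu(f_t)|+2K^{-11}+\eta.\tag{3}$$

Let $\bar f_\ell$ be the running maximum of $f_\ell$ along the list $\ell$. It is nondecreasing, takes values in $[0,1]$, and satisfies $f_\ell\le\bar f_\ell\le f_\ell+\eta$ by Lemma 1. For an interval $I$ of that list, let $\operatorname{wd}(I)=\max_I\bar f_\ell-\min_I\bar f_\ell$. By Lemma 2(b) and (2),
$$|\mu(f_t)|\le\sum_{\ell\in\mathcal Q}|\mu(\bar f_\ell)|+4(U+3)K^{20}\eta.$$
Subtracting from $\bar f_\ell$ its minimum on each bin gives
$$|\mu(\bar f_\ell)|\le\sum_{\text{bins }I\text{ of }\ell}\Big(|\mu|(I)\operatorname{wd}(I)+|\mu(I)|\Big).$$
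The numbers $\mu(I)$ are the coordinates of $\mu(\psi)$. Over all lists, their absolute values sum to at most $\sqrt N\eta\le K^{20}\eta$. Substituting into (3), for large $K_0$,
$$f_t(a)\le\tfrac12K^{-10}+\sum_{\ell\in\mathcal Q}\ \sum_{\text{bins }I\text{ of }\ell}|\mu|(I)\operatorname{wd}(I).$$

Weight each charge to a bin $I$ of a basis list by $\operatorname{wd}(I)$. If $f_t(a)>K^{-10}$, the call distributes weighted charge at least $K^{-30}/8$.

On the other hand, singletons have width zero, and every other bin receives total charge less than 2 in its lifetime. The bins that ever occur in one list form at most $L$ generations of disjoint intervals. The widths in each generation sum to at most 1. The total weighted charge is thus at most $2UL\le K^2/8$, which allows at most $K^{32}$ such calls. ∎

## C. Proof of Theorem 2

### C.1. Cost while the root is not retired

The bounds in this subsection hold for arbitrary answers. Put $b=4UL$.

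Piece sizes are powers of two, and they are distinct within a cell. A cell therefore has at most $L$ pieces, and Route selects at most $1+3U+L\le b$ children.

The children ever created by a node with set $S$ have total size at most $b|S|$:

- Blocks contribute at most $U|S|$.
- There are fewer than $K^4$ nonempty versions of $E$, each of size at most $2K^{-28}|S|$. They contribute at most $|S|$. In particular, $S\setminus E$ is never empty.
- The cutting lists divide the node's life into at most $U+1$ periods. In each period an object belongs to at most $L$ pieces, since every merge doubles its piece. Pieces contribute at most $(U+1)L|S|$.

Every child has either a lower level or size at most $2|S|/K$. The depth is therefore at most some $h=O(1+L/\log K)$. Since $b=(dL)^{O(1)}$ and $\log_2K\ge\sqrt{L\log_2(dL)}$,
$$b^h=\Gamma^{O(1)}.$$
A search visits at most $2b^h$ nodes. All the nodes ever created have total size at most $2nb^h$.

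By Theorem 1(i), step 1 of a search makes at most $4b^hK^{103}$ comparisons. If the search ends in step 2 at a node with set $S$, that step makes at most $2b^h(L+1)|S|$ comparisons, counting showings. For a small node this is $\Gamma^{O(1)}$. Each large node has at most $K^{35}$ misses, so all misses together cost at most
$$2b^h(L+1)\cdot K^{35}\cdot2nb^h=n\Gamma^{O(1)}.$$
The total is $(n+T)\Gamma^{O(1)}$ comparisons.

For the running time, the root is small if $n\le K^{32}$. Otherwise all the counts above are polynomial in $n$. The entries of $A$ have common denominator $K^{126}$ and polynomial size, and each accumulated charge is a sum of at most $K^{35}$ rationals. Exact arithmetic therefore takes polynomial time.

### C.2. A good event

A large node has a miss exactly when its processing begins with $t\in S$. Both this fact and the kind of miss are determined before $H$ is drawn. Conditionally on the past, $t\in H$ with probability between $K^{-32}$ and $2K^{-32}$.

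At a valid large node, we use the notation of Section 4 with $R=K^j/2$. Call a crossing *new* if its target is not spanned by the current basis of the locating lists. This too is determined before $H$ is drawn. Consider three properties of such a node.

- **(G1)** Fewer than $K^4$ of its misses have $t\in H$.
- **(G2)** If it has at least $F/2$ stalls, more than $U$ of the first $F/2$ have $t\in H$.
- **(G3)** If it has at least $F/2$ new crossings, more than $U$ of the first $F/2$ have $t\in H$.

The count in (G1) is dominated by a binomial variable of mean $2K^3$. In (G2) and (G3), failure is no more likely than a binomial variable of mean $K/2$ being at most $U\le K/4$. By Chernoff's bounds, each property fails with probability at most $e^{-K/16}$.

At most $2nb^h=2^{O(L)}$ nodes are ever created, and $K\ge\max\{K_0,L^2\}$. Take a union bound over the nodes in order of creation. With probability at least $1-1/(2n)$, all three properties hold at every valid large node.

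In the probit model, suppose the target is at least $\xi$ from the bisector. Each answer is then correct with probability at least $\Phi(\xi/\sigma)\ge\frac12+\frac13\min\{1,\xi/\sigma\}$. By Hoeffding's inequality, the repetitions in Section 3 make the $i$-th comparison unreliable with probability at most $1/(4ni^2)$. So all comparisons are reliable with probability at least $1-1/(2n)$. The repetitions multiply the bound of C.1 by at most $\Gamma^{O(1)}(1+\sigma^2)\log(n+T)$.

### C.3. Valid nodes never retire

Assume both events of C.2. A valid node of level 0 is a singleton, so no valid node is retired from birth. Suppose that $(S,j)$ is the first valid node to retire. Then $j\ge1$ and $R\ge1$. Consider all its misses, including the last.

**Step 1: few crossings are inaccurate.** Call a crossing *inaccurate* if its relevant call returns $a$ with $f_t(a)>K^{-10}$. A new crossing with $t\in H$ enlarges the basis, which happens at most $U$ times. By (G3), there are fewer than $F/2$ new crossings. By Theorem 1(ii), at most $K^{32}\le F/2$ other crossings are inaccurate. So at most $F$ crossings are inaccurate.

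**Step 2: distances vary little on a run.** Let $I$ be a marked block of a cutting list $\ell$. Its counter exceeds $F$, so some accurate crossing incremented it. There are thus objects $a,t$ on opposite sides of $I$ with $\|x_a-x_t\|\le K^{-5}R$. The target of $\ell$ lies in $S$, so the triangle inequality gives
$$|f_\ell(a)-f_\ell(t)|\le2K^{-5}.$$
Consequently the running maximum $\bar f_\ell$ increases by at most $2K^{-5}+\eta$ from the last object before $I$ to the first object after $I$. Summing over the blocks of a run, the values of $f_\ell$ on that run differ by at most
$$K(2K^{-5}+\eta)+\eta\le3K^{-4}.\tag{4}$$

**Step 3: the target of a stall is not spanned by the cutting lists.** At a stall, $t$ lies in a retired child. By our choice of node, that child is invalid. Children of level $j$ are subsets of $S$ and hence valid, so the child is a piece in the cell of $t$.

Suppose $t$ were spanned by the current cutting lists, of which there are at most $U$. For every $z$ in its cell, Lemma 2(b) and (4) would give
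$$f_t(z)=f_t(z)-f_t(t)\le3UK^{-4}+6\eta\le\frac1{4K^2}.$$
The cell would have diameter at most $R/K=K^{j-1}/2$, making the piece valid. This is a contradiction.

**Step 4: no limit is reached.** By Step 3 and Lemma 2(a), the node acquires at most $U$ cutting lists. By (G2), it has fewer than $F/2$ stalls. Each crossing increments the counter of an unmarked block, so there are at most $UK(F+1)$ crossings. The number of misses is thus at most
$$UK(F+1)+F/2<K^{35}.$$
By (G1), there are fewer than $K^4$ lists. The node does not retire, a contradiction.

The root is valid, so it never retires, and the bound of C.1 holds for all $T$. ∎

## D. Proof of Theorem 3

Put
$$D=\lceil10/\gamma\rceil,\qquad q=\lceil n^{1/D}\rceil,\qquad B=\lfloor n^{1/D^2}\rfloor+1,\qquad Z=n\sum_{i=0}^D(BD^2)^i,$$
$$\beta=\frac1{32d},\qquad\kappa=\lceil8\beta^{-2}\ln(2n^2)\rceil,\qquad m=\lceil2q^2\kappa^2\ln(n^{\kappa+1}Z)\rceil.$$
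Then $Z=O_\gamma(n^{1+1/D})$ and $m=O_\gamma\big(n^{2/D}(dL)^{O(1)}\big)$.

**Lemma 3.** *Draw $m$ independent uniform pairs of distinct objects from a set $S$. With probability at least $1-1/(nZ)$, every $V\subseteq S$ with $|V|\ge\max\{2,|S|/q\}$ has a $\beta/4$-balanced pair among them.*

*Proof.* Say that $V'\subseteq V$ *represents* $V$ if, for every pair of objects, the answer proportions in $V'$ and $V$ differ by at most $\beta/4$. By Hoeffding's inequality, a uniform subset of $V$ of size $\min\{\kappa,|V|\}$ represents $V$ with probability at least $1/2$. In that case, by the theorem of Conroy et al., it contains a pair that is $3\beta/4$-balanced for $V$.

The subset has at most $\kappa^2/2$ pairs. By linearity of expectation, at least a $\kappa^{-2}$ fraction of the pairs in $V$ are therefore $3\beta/4$-balanced for $V$. They make up at least a $1/(2q^2\kappa^2)$ fraction of the pairs in $S$, and each is $\beta/2$-balanced for any $V'$ that represents $V$.

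Now consider all nonempty sets of at most $\kappa$ objects for which at least this fraction of the pairs in $S$ is $\beta/2$-balanced. There are at most $n^\kappa$ such sets. Except with probability $n^\kappa e^{-m/(2q^2\kappa^2)}\le1/(nZ)$, each has a $\beta/2$-balanced pair among those drawn. That pair is $\beta/4$-balanced for every $V$ that the set represents. ∎

**Directories.** A *directory* of order $i$ has a fixed nonempty set $S$ with $|S|\le q^i$. The root directory has set $[n]$ and order $D$. A directory with one object is *terminal*. Any other directory draws $m$ pairs from $S$ as in Lemma 3, which we call its *probes*.

An object of $S$ may become *registered*, meaning that its answers to all the probes are stored. Registered objects are partitioned into *batches*. A newly registered object forms a singleton batch, and two batches whose sizes lie in the same range $[B^s,B^{s+1})$ are merged. Since $B^{D^2}>n$, there are at most $D^2$ batches at a time. A merge in the range $[B^s,B^{s+1})$ adds at least $B^s$ objects, so each object belongs to at most $BD^2$ batches over time.

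For each batch we build a decision tree from the stored answers. While a leaf holds more than $q^{i-1}$ objects, we split it by a $\beta/4$-balanced probe. The tree has depth at most $1+128d\ln q$. Each leaf becomes a new child directory of order $i-1$, which is discarded when the batch is merged.

The children ever created by a directory have total size at most $BD^2|S|$. All directories ever created thus have total size at most $Z$, which bounds both their number and the number of registrations. By Lemma 3, the required probes always exist with probability at least $1-1/n$. If one is missing, we use ListSearch alone from then on.

**Searching.** Start at the root directory. At a terminal directory, show its object. At any other directory, follow the tree of every batch and enter the child that it reaches. This phase reaches $O_\gamma(1)$ directories and uses $O_\gamma(d\log n)$ queries.

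If the target has not appeared, call the search *slow*, and continue as follows.

1. Go through the nonterminal directories reached, deepest first. In each, make a uniform guess among the objects in its probes and the symbol "none". Ask every probe that does not contain the guess.
2. If the target has still not appeared, pass the search to ListSearch.

Consider the deepest directory reached that contains $t$. It is nonterminal, and $t$ is not registered there, since otherwise a child containing $t$ would have been reached. The directories reached at any one depth have disjoint sets. Hence no directory handled earlier in step 1 contains $t$ or shows it.

With conditional probability at least $1/(2m+1)$, the guess in this directory is right: it is $t$, or it is "none" and $t$ occurs in no probe. In that case all of $t$'s answers to the probes are known when the search ends, and we register $t$ there.

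**Total cost.** There are at most $Z$ registrations. By Chernoff's bound, except with probability $e^{-Z/4}\le1/n$, there are at most $2(Z+1)(2m+1)$ slow searches. Each asks $O_\gamma(m)$ probes.

The searches passed to ListSearch form an adaptively chosen sequence, so Theorem 2 applies to them. With overall probability at least $1-3/n$, the total number of queries is at most
$$O_\gamma(Td\log n)+O_\gamma(Zm^2\Gamma^C)=O_\gamma(Td\log n)+O_\gamma\big(n^{1+\gamma/2}(dL)^{O(1)}\Gamma^C\big).$$
Apply (1) with $\gamma/4$ in place of $\gamma$, and bound each fixed power of $L$ by $O_\gamma((n\Delta)^{\gamma/4})$. This gives the stated bound. Every operation on directories takes polynomial time. ∎

## E. Proof of Theorem 4

Choose distinct targets $t_1,\dots,t_{d-1}$ uniformly at random. Put $\rho_i=1+i/n$ and $\alpha_s=8d-4s$. Place each non-target $i$ at $(\rho_i,0)\in\mathbb R\times\mathbb R^{d-1}$. Place $t_s$ at $(0,a_s)$, where
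$$\|a_s\|^2=\alpha_s,\qquad\langle a_r,a_s\rangle=\tfrac12(\alpha_s-\rho_{t_s}^2)\quad(r<s).$$

These vectors exist in $\mathbb R^{d-1}$. The matrix with entries $\frac12\min\{\alpha_r,\alpha_s\}$ is positive semidefinite. Subtracting it from the prescribed Gram matrix leaves diagonal entries at least $2d$ and off-diagonal entries of absolute value at most 2. The remainder is diagonally dominant, so the Gram matrix is positive semidefinite.

The squared distance from $t_s$ to a non-target or a later target $i$ is $\alpha_s+\rho_i^2\le\alpha_s+4$. Its squared distance to an earlier target $t_r$ is $\alpha_r+\rho_{t_s}^2>\alpha_s+4$. All distances between objects lie in $[1/n,\sqrt{8d}]$, which gives the claimed aspect ratio.

Thus $t_s$ ranks the non-targets and later targets by increasing index, followed by $t_{s-1},\dots,t_1$. Until $t_s$ is shown in search $s$, the answer to every query asked so far is determined by $t_1,\dots,t_{s-1}$. Given these targets and the algorithm's coins, $t_s$ is uniform among $n-s+1\ge n/2$ objects. Each query shows at most two of them, so search $s$ takes at least $n/8$ queries in expectation. Summing over $s$, and fixing a choice of targets whose expected cost is at least the average, proves the theorem. ∎
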